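# On the Bayes Consistency of Fully Connected Two-Class Maximum Margin Bayesian Networks with Missing Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A main argument for maximum margin Bayesian networks (MMBNs) is that they can sum out missing features. On complete discrete data, fully connected two-class MMBNs are known to be Bayes consistent. We determine exactly how far this result extends when features are missing completely at random, in training and testing, and margins are computed by marginalization. Starting from the patterns of observed features, repeatedly delete a feature that occurs in all patterns or in at most one, and merge patterns that become equal. Consistency holds for all true distributions if and only if at most three patterns remain, or the remaining features are binary and no pattern lacks two of them. The worst-case asymptotic excess error is, up to factors depending only on the feature space, the least total probability of patterns that must be discarded to meet this condition. The lower bound holds however the margin parameter is tuned. In particular, consistency can fail with just two independently missing features, although the model represents the true distribution.

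## 1 INTRODUCTION

Maximum margin Bayesian networks (MMBNs) are Bayesian network (BN) classifiers whose parameters optimize a hinge function of the log-margin (Guo et al., 2005; Pernkopf et al., 2012). Unlike a support vector machine, an MMBN is a joint distribution, so it can classify an incomplete sample by marginalization. Tschiatschek et al. (2012) extended its training to incomplete samples and evaluated it experimentally. Ping et al. (2014) used a marginalized hinge loss for structured prediction.

The work closest to ours is that of Tschiatschek and Pernkopf (2013). They proved that fully connected MMBNs with discrete features and two classes are Bayes consistent, and they gave counterexamples with more classes or fewer edges. They motivate MMBNs by missing features, but their theorem concerns complete data. Consistency with missing features is known for learners that can fit each pattern of observed features separately (Josse et al., 2019). An MMBN lacks this freedom, because one distribution must supply the margins of all patterns.

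This paper shows when that coupling destroys consistency. Throughout, there are two classes, the graph is fully connected, and the features are discrete and missing completely at random. The objective is maximized globally, up to a vanishing tolerance. We obtain the following results:

1. A necessary and sufficient condition on the patterns for MMBNs to be Bayes consistent for all true distributions.
2. Upper and lower bounds on the worst-case excess error for every distribution of patterns. They match up to a factor depending only on the feature space.
3. For a fixed set of at least two features, missing independently at rate $p\to0$, the worst-case excess error is $\Theta(p^2)$ if there are two features or all are binary, and $\Theta(p)$ otherwise.
4. The asymptotic error is at most three times the Bayes error. On an individual rare pattern, however, it can be close to one while the Bayes error is close to zero.

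Section 2 fixes the notation. Section 3 states the learning problem and gives a small inconsistent example. Section 4 contains the main theorem, Section 5 discusses it, and Section 6 concludes. The combinatorial lemmas are proved in the appendices.

## 2 BACKGROUND

The class $C\in\{-1,+1\}$ and the features $\mathbf X=(X_1,\dots,X_L)$ have a true distribution $\mathrm P^*$. Each range $\mathrm{sp}(X_i)$ is finite and has at least two values. We call the elements of $\mathrm{sp}(\mathbf X)$ *cells*.

A *pattern* is a set $O\subseteq\{1,\dots,L\}$ of observed features. For each training or test sample, $O$ is drawn from a distribution $\pi$, independently of $(C,\mathbf X)$. Thus features are missing completely at random (Little and Rubin, 2002). Observing $\mathbf X_O=\mathbf x_O$ reveals the *cylinder*
$$S=\{\mathbf x' : \mathbf x'_O=\mathbf x_O\}.$$
A cylinder determines its pattern, and we write $\pi_S=\pi_O$. The cylinders of a family $\mathcal M$ of patterns are those whose pattern lies in $\mathcal M$. The *trace* of $\mathcal M$ on a set $F$ of features is $\mathcal M_F=\{O\cap F:O\in\mathcal M\}$.

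A fully connected BN with positive parameters is an arbitrary strictly positive distribution $\mathrm P(C,\mathbf X)$. It classifies $S$ by the sign of
$$f_{\mathrm P}(S)=\log\frac{\mathrm P(+,S)}{\mathrm P(-,S)},$$
breaking ties uniformly at random. Its generalization error $\mathrm{Err}(\mathrm P)$ includes the average over patterns. The Bayes error is
$$\varepsilon=\sum_S\pi_S\min_c\mathrm P^*(c,S).$$

A *table* is a real function on the cells, extended to sets by summation. The table of the true distribution is $d=\mathrm P^*(+,\cdot)-\mathrm P^*(-,\cdot)$. The Bayes decision on $S$ is the sign of $d(S)$, and the opposite decision adds $\pi_S|d(S)|$ to the error.

**Definition 1 (Conflict).** *A conflict of a table $d$ in $\mathcal M$ is a nonempty collection of cylinders $S$ of $\mathcal M$, all with $d(S)\ne0$, whose positive members and negative members have the same union.*

Equivalently, every cell covered by the collection lies in members of both signs.

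## 3 MAXIMUM MARGIN BAYESIAN NETWORKS WITH MISSING FEATURES

### 3.1 Formulation

Let $(c^{(n)},S^{(n)})$, $n=1,\dots,N$, be i.i.d. training samples. We use the objective of Pernkopf et al. (2012), with missing features summed out. After division by the margin parameter $\gamma>0$, it reads
$$J_N^\gamma(\mathrm P)=\frac1N\sum_{n=1}^N\min\Big(1,\frac{c^{(n)}f_{\mathrm P}(S^{(n)})}{\gamma}\Big).$$
Its supremum need not be attained, so we allow a tolerance.

**Definition 2 (MMBN Sequence).** *An MMBN sequence consists of margin parameters $\gamma_N>0$ and strictly positive distributions $\mathrm P_N$, both of which may depend on the data, such that*
$$J_N^{\gamma_N}(\mathrm P_N)\ge\sup_{\mathrm P}J_N^{\gamma_N}(\mathrm P)-\xi_N,\qquad \xi_N\to0.$$
*It is Bayes consistent if $\mathrm{Err}(\mathrm P_N)\to\varepsilon$ almost surely.*

This covers a fixed $\gamma$ as well as one chosen by cross-validation.

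Let $J^\gamma$ be the expectation of $J_N^\gamma$, and let $\bar u$ denote $u$ clipped to $[-1,1]$. The *regret* of $\mathrm P$ is
$$R_\gamma(\mathrm P)=\sum_S\pi_S|d(S)|-J^\gamma(\mathrm P)=\sum_S\pi_S\,r_S\big(f_{\mathrm P}(S)/\gamma\big),$$
where
$$r_S(u)=|d(S)|-d(S)\bar u+\mathrm P^*(-\operatorname{sgn}u,S)\,(|u|-1)_+\ \ge0 .$$
For $0<\eta\le1$, this formula gives
$$r_S(u)\ge\eta\,|d(S)|\quad\text{if }u\operatorname{sgn}d(S)\le1-\eta,\tag{1}$$
$$r_S(u)\ge\eta\,\mathrm P^*(-\operatorname{sgn}u,S)\quad\text{if }|u|\ge1+\eta.\tag{2}$$
Taking $\eta=1$ in (1) yields the familiar hinge loss inequality (Zhang, 2004),
$$\mathrm{Err}(\mathrm P)-\varepsilon\le R_\gamma(\mathrm P).\tag{3}$$

**Lemma 1 (Large samples).** *For every MMBN sequence, $R_{\gamma_N}(\mathrm P_N)-\inf_{\mathrm P}R_{\gamma_N}(\mathrm P)\to0$ almost surely.*

*Proof.* Put $H=1-J^{\gamma_N}$ and $H_N=1-J_N^{\gamma_N}$. These are weighted sums of the same nonnegative terms, indexed by the finitely many pairs $(c,S)$. Fix $\delta\in(0,1)$. Almost surely, for large $N$, each empirical weight lies between $1-\delta$ and $1+\delta$ times its true value. Hence
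$$(1-\delta)H(\mathrm P_N)\le H_N(\mathrm P_N)\le(1+\delta)\inf H+\xi_N .$$
The uniform distribution shows that $\inf H\le1$. As $\delta$ is arbitrary, the claim follows. □

### 3.2 Attainable and Unattainable Margins

A *list* is a finite sequence of labeled cells in which every cell occurs. It gives each cylinder the label of the first entry lying in that cylinder. Its *cost* is the sum of $\pi_S|d(S)|$ over the cylinders whose label differs from the sign of $d(S)$.

The next lemma adapts two devices from default reasoning: infinitesimal probabilities and the greedy tolerance test (Adams, 1975; Goldszmidt and Pearl, 1991).

**Lemma 2 (Lists).**

*(a) For every list and every $\gamma$, $\inf_{\mathrm P}R_\gamma(\mathrm P)$ is at most twice the cost of the list.*

*(b) If a table has no conflict in $\mathcal M$, some list labels every nonzero cylinder of $\mathcal M$ by its sign.*

*Proof.* (a) For the list $(c_1,\mathbf x^1),(c_2,\mathbf x^2),\dots$ and $\delta>0$, let
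$$\mathrm P(c,\mathbf x)\propto\sum_k\delta^k e^{\gamma cc_k/2}\,\mathbf 1\{\mathbf x=\mathbf x^k\}.$$
As $\delta\to0$, $f_{\mathrm P}(S)/\gamma$ tends to the label of $S$. So $r_S$ tends to $0$ for a correct label and to $2|d(S)|$ for a wrong one.

(b) Start with the empty sequence. While some nonzero cylinders contain no entry, they do not form a conflict. Hence some cell in their union lies only in those of one sign. Append it with that sign as its label. When no such cylinders remain, append the other cells with arbitrary labels. □

Conversely, a conflict restricts the margins, uniformly in $\gamma$.

**Lemma 3 (Double covers).** *Let two collections $\mathcal A_-$ and $\mathcal A_+$ of cylinders have the same nonempty union $U$. Suppose that each cell lies in at most $m_-$ members of the first and $m_+$ members of the second. If $0<\eta<1/(2m_-m_+-1)$, then no strictly positive $\mathrm P$ and no $\gamma>0$ satisfy all of*
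$$\begin{aligned}
f_{\mathrm P}(\mathbf x)&\ge-(1+\eta)\gamma&&\text{for }\mathbf x\in U,\\
f_{\mathrm P}(S)&\le-(1-\eta)\gamma&&\text{for }S\in\mathcal A_-,\\
f_{\mathrm P}(S)&\ge0&&\text{for }S\in\mathcal A_+.
\end{aligned}$$

*Proof.* Suppose that they do, and put $g=e^{(1+\eta)\gamma}\mathrm P(+,\cdot)-\mathrm P(-,\cdot)$. Then $g\ge0$ on the cells of $U$, and
$$g(S)\le(e^{2\eta\gamma}-1)\mathrm P(-,S)\ \text{ on }\mathcal A_-,\qquad g(S)\ge(e^{(1+\eta)\gamma}-1)\mathrm P(-,S)\ \text{ on }\mathcal A_+ .$$
Summing over the two covers gives
$$(e^{(1+\eta)\gamma}-1)\mathrm P(-,U)\le m_+g(U)\le m_+m_-(e^{2\eta\gamma}-1)\mathrm P(-,U).$$
Since $\eta<1$ and $(e^t-1)/t$ is increasing, we get $(1+\eta)/(2\eta)\le m_+m_-$. This contradicts the choice of $\eta$. □

### 3.3 Inconsistent MMBNs

Let two binary features be missing independently with probability $p\in(0,1/2]$, and let $\mathrm P^*$ be given by Table 1.

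*Table 1: A true distribution for which fully connected MMBNs are inconsistent.*

| $\mathbf x$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $91\,\mathrm P^*(+,\mathbf x)$ | 7 | 16 | 16 | 7 |
| $91\,\mathrm P^*(-,\mathbf x)$ | 14 | 1 | 1 | 29 |
| $91\,d(\mathbf x)$ | −7 | 15 | 15 | −22 |

The value of $91d$ is $8$ on $\{X_i=0\}$, $-7$ on $\{X_i=1\}$, and $1$ on the whole space $U$. List the cells in the order $(1,1),(0,1),(1,0),(0,0)$, each labeled by its own sign. This list errs only on $U$, so $\inf R_\gamma\le2p^2/91$.

Suppose that $f_{\mathrm P}(U)\ge0$. Apply Lemma 3 with $\eta=0.3$ and $\mathcal A_+=\{U\}$, and let $\mathcal A_-$ consist of $\{X_1=1\}$, $\{X_2=1\}$ and the cell $(0,0)$. Either a cell has $f_{\mathrm P}<-1.3\gamma$, or a member of $\mathcal A_-$ has $f_{\mathrm P}>-0.7\gamma$. Every pattern has probability at least $p^2$, so (1) and (2) give $R_\gamma(\mathrm P)\ge2.1p^2/91$.

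By Lemma 1, every MMBN sequence almost surely misclassifies $U$ for all large $N$. Its excess error is then at least $p^2/91$.

## 4 THEORETICAL RESULTS

### 4.1 Admissible Patterns

Given a family of patterns, delete a feature that occurs in all patterns or in at most one, and merge patterns that become equal. Repeat this as long as possible. We call the result the *core*. A deletable feature remains deletable after other deletions, so the order does not matter.

**Definition 3 (Admissible Family).** *A family of patterns is admissible if*

*(i) its core has at most three patterns, or*

*(ii) all features of its core are binary, and each pattern of the core lacks at most one of them.*

For example, any three patterns form an admissible family. So does any chain of patterns, which is the case of monotone missing data. The four patterns on two features do not.

**Lemma 4 (Admissible families).** *If $\mathcal M$ is admissible, no table has a conflict in $\mathcal M$.*

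Appendix A gives the proof. For the other families we construct a table on the verge of a conflict.

**Lemma 5 (Inadmissible families).** *If $\mathcal M$ is not admissible, there are a set $F$ of features with $F\in\mathcal M_F$, a table $d_0$ on $\mathrm{sp}(\mathbf X_F)$, and a cylinder $S_0$ of $\mathcal M_F$ such that:*

*(a) $S_0$ is the only cylinder of $\mathcal M_F$ on which $d_0$ sums to zero;*

*(b) $d_0$ has no conflict in $\mathcal M_F$;*

*(c) a conflict arises if $S_0$ is counted as positive and all other cylinders keep their signs.*

Appendix B gives the proof.

### 4.2 Bayes Consistency and Worst-Case Excess Error

We measure the distance of $\pi$ from admissibility by
$$\Delta(\pi)=1-\max\{\pi(\mathcal M):\mathcal M\subseteq\operatorname{supp}\pi\text{ is admissible}\}.$$

**Theorem 1.** *Consider fully connected two-class MMBNs with discrete features missing completely at random. There is $\kappa>0$, depending only on $L$ and the ranges of the features, such that the following holds for every $\pi$.*

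*(a) For every $\mathrm P^*$, every MMBN sequence almost surely satisfies*
$$\limsup_{N\to\infty}\mathrm{Err}(\mathrm P_N)-\varepsilon\le2\min\{\Delta(\pi),\ \varepsilon(1-2\varepsilon)\}.$$

*(b) For some strictly positive $\mathrm P^*$, every MMBN sequence almost surely satisfies*
$$\liminf_{N\to\infty}\mathrm{Err}(\mathrm P_N)-\varepsilon\ge\kappa\,\Delta(\pi).$$

*In particular, MMBNs are Bayes consistent for all $\mathrm P^*$ if and only if the support of $\pi$ is admissible.*

*Proof of (a).* By (3) and Lemmas 1 and 2(a), it suffices to find lists of cost at most $\Delta(\pi)$ and at most $\varepsilon(1-2\varepsilon)$.

Let $\mathcal M$ attain the maximum in the definition of $\Delta(\pi)$. Lemmas 4 and 2(b) give a list with no cost on $\mathcal M$. Any other pattern $O$ contributes at most $\pi_O$. This proves the first bound.

For the second, we combine the posterior sampling calculation of Cover and Hart (1967) with a shared random order, as in min-wise hashing (Broder, 1997). Draw labeled cells independently from $\mathrm P^*$ until all cells of positive probability have appeared, and then append the others. If $\mathrm P^*(S)>0$, the label of $S$ has distribution $\mathrm P^*(C\mid S)$. With $e_S=\min_c\mathrm P^*(c\mid S)$, the expected cost is
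$$\sum_S\pi_S\mathrm P^*(S)\,e_S(1-2e_S)\le\varepsilon(1-2\varepsilon)$$
by Jensen's inequality. Some list has at most this cost. □

*Proof of (b).* Write $\Delta=\Delta(\pi)$, and assume $\Delta>0$, since otherwise there is nothing to prove. Let $m=2^L$ and $\nu=|\mathrm{sp}(\mathbf X)|$.

For each of the finitely many inadmissible families, fix $F$, $d_0$ and $S_0$ from Lemma 5, scaled so that $|d_0|\le1/4$ on cells. Choose $\beta\in(0,1/4]$ such that, for all these families, the average of $d_0$ over each cylinder $S\ne S_0$ of $\mathcal M_F$ has absolute value at least $2\beta$. Put
$$\eta=\frac1{2m^2},\qquad\rho=\frac{\eta\beta}{5m\nu},\qquad\kappa=\frac{\rho^{m+1}}{\nu}.$$

**Step 1: Separating frequent and rare patterns.** One of the $m+1$ intervals $[\rho^{k+1}\Delta,\rho^k\Delta)$, $k=0,\dots,m$, contains no $\pi_O$. Let $w$ be its right endpoint, and let $\mathcal M=\{O:\pi_O\ge w\}$. The other patterns have total probability at most $m\rho w<\Delta$. Thus $\mathcal M$ is inadmissible.

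Take the $F$, $d_0$ and $S_0$ fixed for $\mathcal M$, and let $\sigma$ denote the signs in Lemma 5(c). Among the patterns in $\mathcal M$ whose intersection with $F$ is the pattern of $S_0$, let $O_0$ be a most probable one.

**Step 2: The true distribution.** Let $\tau=\rho w/\pi_{O_0}\le\beta$ and
$$\mathrm P^*(c,\mathbf x)=\frac{1+c\,(d_0(\mathbf x_F)+\tau)}{2\nu}.$$
For a cylinder $T$ of $\mathcal M$, let $T_F$ be its projection to $\mathrm{sp}(\mathbf X_F)$. Always $\mathrm P^*(c,T)\ge\beta/\nu$. If $T_F\ne S_0$, then $d(T)$ has sign $\sigma(T_F)$ and $|d(T)|\ge\beta/\nu$. If $T_F=S_0$, then $d(T)=\tau|T|/\nu>0$.

**Step 3: The margins of an MMBN.** Apply Lemma 2(b) to $d_0$. Replace each entry of the resulting list by all cells of $\mathrm{sp}(\mathbf X)$ that project to it, keeping its label. The new list labels $T$ as the old one labels $T_F$. On $\mathcal M$ it can therefore err only when $T_F=S_0$. Its total cost is at most
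$$m\pi_{O_0}\tau+m\rho w=2m\rho w.$$
By Lemmas 1 and 2(a), almost surely for all large $N$,
$$R_{\gamma_N}(\mathrm P_N)<5m\rho w=w\eta\beta/\nu .$$
For such $N$, inequalities (1) and (2) imply that every cylinder $T$ of $\mathcal M$ with $T_F\ne S_0$ satisfies
$$\big|f_{\mathrm P_N}(T)/\gamma_N-\sigma(T_F)\big|\le\eta.\tag{4}$$

**Step 4: A forced error.** Suppose that $f_{\mathrm P_N}(T)\ge0$ for all cylinders $T$ of $O_0$ with $T_F=S_0$. Let $\mathrm Q$ be the marginal of $\mathrm P_N$ on $(C,\mathbf X_F)$. The log-odds of a disjoint union lie between the smallest and largest log-odds of its parts. Hence $f_{\mathrm Q}(S_0)\ge0$. In the same way, (4) gives $|f_{\mathrm Q}(S)/\gamma_N-\sigma(S)|\le\eta$ for all other cylinders $S$ of $\mathcal M_F$.

Since $F\in\mathcal M_F$, these bounds cover all cells of $\mathrm{sp}(\mathbf X_F)$. They contradict Lemma 3, applied to the conflict from Lemma 5(c) with $m_-=m_+=m$.

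So some cylinder $T$ of $O_0$ with $T_F=S_0$ has $f_{\mathrm P_N}(T)<0$. It contributes an excess error of at least $\pi_{O_0}\tau/\nu=\rho w/\nu\ge\kappa\Delta$. □

### 4.3 Independently Missing Features

**Corollary 1.** *In the setting of Theorem 1, fix $L\ge2$ features, each missing independently with probability $p\in(0,1)$. Then MMBNs are inconsistent for some $\mathrm P^*$. As $p\to0$, their worst-case asymptotic excess error is $\Theta(p^2)$ if $L=2$ or all features are binary, and $\Theta(p)$ otherwise.*

*Proof.* Let $\mathcal M^k$ consist of the patterns lacking at most $k$ features. Every family containing $\mathcal M^2$ is its own core and is inadmissible. Thus $\Delta>0$, and $\Delta=\Omega(p^2)$.

If $L=2$ or all features are binary, $\mathcal M^1$ is admissible, so $\Delta=O(p^2)$. Otherwise every family containing $\mathcal M^1$ is its own core and is inadmissible, while $\mathcal M^0$ is admissible. Then $\Delta=\Theta(p)$. □

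Theorem 1(a) bounds the overall asymptotic error by $3\varepsilon$. No such bound holds pattern by pattern.

**Proposition 1.** *In the setting of Corollary 1, let there be $L\ge3$ binary features. For some $\mathrm P^*$ and all sufficiently small $p$, the following holds on samples with no observed feature. The Bayes error is $6/(2L+7)$, whereas every MMBN sequence almost surely has error $1-6/(2L+7)$ for all large $N$.*

*Proof.* Let $\mathbf y^i$ be the cell whose only zero is in position $i$. Put mass $2$ on $(-,\mathbf 0)$ and mass $1$ on each $(+,\mathbf y^i)$. Spread further masses $1/2$ of class $+$ and $1$ of class $-$ uniformly over the cells, and normalize. Then $\mathrm P^*(C=-1)=6/(2L+7)<1/2$.

Let $U$ be the whole space. Any other cylinder containing $\mathbf 0$ contains at most one $\mathbf y^i$, so it is negative. A cylinder avoiding $\mathbf 0$ is positive if it contains some $\mathbf y^i$, and negative otherwise. List $\mathbf 0$, then the $\mathbf y^i$, then the other cells, each with its own sign. This list errs only on $U$, so $\inf R_\gamma\le2p^L$.

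The negative cylinders $\{X_i=0\}$ and the negative cell $\mathbf 1$ cover $U$. If $f_{\mathrm P}(U)\ge0$, Lemma 3 with $\eta=1/(2L)$, together with (1) and (2), gives $R_\gamma(\mathrm P)\ge a_Lp^{L-1}$ for $p\le1/2$. Here $a_L>0$ depends only on $L$. For $p<\min\{1/2,a_L/2\}$, Lemma 1 shows that eventually $f_{\mathrm P_N}(U)<0$. □

## 5 DISCUSSION

The failures above involve no model mismatch. In each, $\mathrm P^*$ belongs to the model and is Bayes optimal on all patterns at once. The hinge, however, asks for log-odds of exactly $\pm\gamma$ on every cylinder, and a conflict makes these requests incompatible.

For their naive Bayes counterexample, Tschiatschek and Pernkopf (2013) suggested choosing among the optimal parameters by a second criterion, such as likelihood. This cannot help here, because Theorem 1(b) covers every optimizer and every choice of $\gamma$. Methods that deliberately stay away from the optimum, such as early stopping, are outside its scope.

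Admissibility differs from the acyclicity condition that governs the extension of consistent marginals (Vorob'ev, 1962). The patterns $\{1,2\},\{1,3\},\{2,3\}$ are cyclic, yet admissible for all ranges. Adding complete samples makes the family acyclic. It also makes it inadmissible, unless all three features are binary.

The constant $\kappa$ in our proof is very small and depends on the feature space. We have not shown that the factor three in the bound $3\varepsilon$ is optimal.

## 6 CONCLUSION

We characterized the patterns of features missing completely at random under which fully connected two-class MMBNs are Bayes consistent. For every fixed feature space, we also determined their worst-case excess error up to a constant factor. The best bound that is independent of the feature space, and the corresponding characterization for more than two classes, remain open.

## A PROOF OF LEMMA 4

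**Reduction to the core.** We show that a conflict $\mathcal A$ yields a conflict, for some table, after a deletable feature $j$ is removed.

If $j$ occurs in all patterns, restrict the table and $\mathcal A$ to a value of $X_j$ taken by some covered cell. If $j$ occurs in no pattern, sum it out of the table and keep $\mathcal A$.

Now let $j$ occur only in the pattern $O$, and sum it out. Each cylinder $T$ of $O\setminus\{j\}$ splits into cylinders $T_v$ of $O$, one for each value $v$ of $X_j$. Let $\mathcal A'$ consist of the members of $\mathcal A$ from other patterns, together with each $T$ whose parts all belong to $\mathcal A$ and share a sign. Such a $T$ has that sign too. The cylinders of $O$ are disjoint, so $\mathcal A$ has a member from another pattern, and $\mathcal A'\neq\emptyset$.

Let $\mathbf y$ be a reduced cell covered by $\mathcal A'$, and let $T$ be the cylinder of $O\setminus\{j\}$ containing it. There are three possibilities.

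- All $T_v$ belong to $\mathcal A$ and share a sign. Then $\mathbf y$ is covered by both signs, because $(\mathbf y,v)$ is.
- Some $T_v$ does not belong to $\mathcal A$. Then $(\mathbf y,v)$ is covered by $\mathcal A$, hence by both signs, and only by members from other patterns.
- All $T_v$ belong to $\mathcal A$, and both signs occur. For each $v$, a member from another pattern covers $(\mathbf y,v)$ with the sign opposite to that of $T_v$.

In each case $\mathcal A'$ covers $\mathbf y$ with both signs, so $\mathcal A'$ is a conflict. It remains to exclude a conflict $\mathcal A$ in an admissible core.

**Case 1: Condition (ii) holds.** Every cylinder has at most two cells. Choose a covered cell $\mathbf x$ with the largest $|d(\mathbf x)|$. Every member containing $\mathbf x$ has the sign of $d(\mathbf x)$, a contradiction.

**Case 2: Condition (i) holds.** If no feature remains, there is a single cylinder and no conflict. Otherwise there are three patterns, and each feature is absent from exactly one. Group the features by the pattern that lacks them. Let $V_1,V_2,V_3$ be the sets of joint values of the three groups, where an empty group has one value. Cylinders are then the edges of the complete tripartite graph on these sets, and cells are its triangles.

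Send a signed flow $d(uv)$ from $u\in V_i$ to $v\in V_{i+1}$, with indices modulo three. The flow into a vertex and the flow out of it both equal its marginal under $d$. Hence every edge with nonzero flow lies on a cycle that follows the direction of the flow.

Form a digraph in which each edge of $\mathcal A$ is *one-way*, in the direction of its flow, and all other edges go both ways. Every arc lies on a directed cycle, so this digraph is strongly connected. The one-way arcs of a directed triangle all have the same sign. Since $\mathcal A$ is a conflict,
$$\text{no directed triangle contains a one-way arc.}\tag{5}$$
If all edges are one-way, this contradicts the result of Bondy (1976) that a strongly connected tripartite tournament has a directed triangle. We argue directly for the general case.

By (5), for $u,v,w$ in three different parts,
$$u\to v\to w\ \text{ implies }\ u\to w,\ \text{ and this arc is one-way if either given arc is.}\tag{6}$$
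Take a shortest directed cycle containing a one-way arc. It has length at least four. By (6), no three consecutive vertices lie in three different parts. So it alternates between two parts, say $V_1$ and $V_2$. Let $Z$ be the strong component containing it in the subdigraph induced by $V_1\cup V_2$.

Every vertex $w\notin Z$ has an arc from $Z$ or an arc to $Z$. We claim that it does not have both. For $w\in V_1\cup V_2$, this follows from the maximality of $Z$. Let $w\in V_3$, and suppose that $z\to w$ with $z\in Z$. From any $z'\in Z$ there is a walk within $Z$ to $z$ that uses a one-way arc. Applying (6) backwards along this walk shows that $z'\to w$ is one-way. This proves the claim.

Call $w$ *above* if it has an arc from $Z$, and *below* if it has an arc to $Z$. By strong connectivity, some walk leaves $Z$ and returns. It contains an arc $a\to b$ with $a$ above and $b$ below. If both lay in $V_1\cup V_2$, they would belong to $Z$. Hence one of $V_1,V_2$ contains neither. For $z\in Z$ in that part, $z\to a\to b\to z$ is a directed triangle whose first arc is one-way. This contradicts (5). □

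## B PROOF OF LEMMA 5

We abbreviate the pattern $\{1,3\}$ by $13$, and so on. Consider
$$\mathcal F_1=\{\emptyset,1,2,12\},\qquad\mathcal F_2=\{1,13,23,123\},\qquad\mathcal F_3=\{12,13,23,123\}.$$

**Step 1: Three obstructions.** We claim that, up to renaming, a trace of $\mathcal M$ on two or three variables contains $\mathcal F_1$, $\mathcal F_2$ or $\mathcal F_3$. For $\mathcal F_3$, the variables may be disjoint blocks of features, and the third has at least three values.

The core is itself a trace, so we work in the core. Assume that neither $\mathcal F_1$ nor $\mathcal F_2$ occurs. Let $M_i$ be the set of patterns lacking feature $i$, and $\bar M_i$ the set of patterns containing it. Then $M_i\ne\emptyset$ and $|\bar M_i|\ge2$.

Suppose that $M_i$ is maximal under inclusion. Two patterns in $\bar M_i$ differ in some feature $j$. Maximality implies $\bar M_j\not\subseteq\bar M_i$. Thus the trace on $\{i,j\}$ contains $i$, $j$ and $ij$. It cannot also contain $\emptyset$, so
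$$M_i\subsetneq\bar M_j.\tag{7}$$

If $M_k\subsetneq M_i$ for some $k$, choose patterns from $M_k$, $M_i\setminus M_k$, $\bar M_i\setminus\bar M_j$ and $\bar M_i\cap\bar M_j$. Their intersections with $\{i,j,k\}$ are $j$, $jk$, $ik$ and $ijk$, which form $\mathcal F_2$. Hence every $M_i$ is maximal.

Next suppose that $M_k\ne M_i$ and $M_k\cap M_i\ne\emptyset$. The trace on $\{i,k\}$ contains $\emptyset$, $i$ and $k$, so it does not contain $ik$. With (7), this gives $\bar M_k\subseteq M_i\subsetneq\bar M_j$, contradicting the maximality of $M_j$.

The sets $M_i$ are therefore equal or disjoint. Group features with equal $M_i$ into blocks. Each pattern lacks exactly one block or nothing. Since condition (i) fails, there are at least four patterns and at least three blocks. Since condition (ii) fails, some block has at least three joint values. Take this block and two others. The three patterns lacking them, together with any fourth pattern, give $\mathcal F_3$. This proves the claim.

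Let $F$ be the set of features involved. In each case $F\in\mathcal M_F$.

**Step 2: Tables with conflicts.** Index rows by $X_1$ and columns by $X_2$, and let
$$D=\begin{pmatrix}-1&3\\3&-4\end{pmatrix}.$$
Its row sums and its column sums are $2$ and $-1$. The entry $-4$ is the only one that agrees in sign with both its row and its column.

For $\mathcal F_1$, use $D$. Its total is $1$, so all its cylinders together form a conflict.

For $\mathcal F_2$, let the two slices along $X_3$ be $D$ and $D$ with its rows exchanged. Both cylinders of the pattern $1$ have sum $1$. Again all cylinders together form a conflict.

For $\mathcal F_3$, use the three slices
$$\begin{pmatrix}9&-8\\-8&0\end{pmatrix},\qquad\begin{pmatrix}-5&1\\6&0\end{pmatrix},\qquad\begin{pmatrix}-5&6\\1&0\end{pmatrix}.$$
The nine nonzero cells are the union of three cylinders of the pattern $12$, each with sum $-1$. They are also the union of six cylinders with sum $1$: the first row and first column of the first slice, the first column of the second slice, the first row of the third slice, and the two cells with entry $1$. This is a conflict.

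For larger ranges, split a value into several and divide its entries equally among them. Replacing each cylinder by the cylinders into which it splits preserves the signs and the equality of the two unions. Thus some table has a conflict in $\mathcal M_F$.

**Step 3: The first conflict along a segment.** A conflict persists under small perturbations of the table. A table with positive entries has no conflict, and such tables also form an open set. Distinct cylinders define distinct hyperplanes $\{d:d(S)=0\}$. Hence we can join a positive table to a table with a conflict by a segment whose endpoints avoid these hyperplanes and which crosses them one at a time.

Let $d_0$ be the first crossing after which a conflict exists, and let $S_0$ be the cylinder that changes sign there. Negating the whole segment if necessary, we may assume that $S_0$ becomes positive. Properties (a) and (c) hold by construction. A conflict of $d_0$ could not contain $S_0$, so it would already exist just before the crossing. This proves (b). □
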